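\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cobs}{C_{\rm obs}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Exact reconstruction for the bulk--surface heat equation with surface diffusion from a stationary Carleman estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the reconstruction theorem of Ram\'irez-Ganga for the linear heat equation with a dynamic boundary condition and surface diffusion, on a smooth bounded connected domain. The theorem recovers the final state from the sources and from a measurement on any nonempty open subset. Its difficulty lies in an observability inequality, originally obtained from a parabolic Carleman estimate. We prove that inequality directly from (i) a time-independent Carleman estimate, in which the surface equation enters only through the energy, and (ii) a telescoping sum over the averages of the solution against the derivatives of one bump function. The null control, the reconstruction formula and the convergence of the Tikhonov penalization follow by duality. The resulting observability constant is not sharp for small times.
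\end{abstract}

\medskip
\noindent{\bf MSC Classifications (2020):} 35R30, 35K20, 93B05, 93B07.

\section{Introduction}

In data assimilation one seeks the present state of a system from partial measurements of its past, the initial state being unknown. Puel \cite{Puel} observed that, for parabolic equations, a null control of the adjoint problem yields an exact formula for this state. Ram\'irez-Ganga \cite{RG} carried out this program for a heat equation in a domain $\Omega$ coupled to a second heat equation on the boundary $\Gamma$. The system describes, for instance, a body with a thin coating that stores and conducts heat. The measurement is taken inside the body, and the formula also recovers the temperature of the coating.

Once the null control is available, the reconstruction theorem \cite[Theorem~2.5]{RG} is an integration by parts. The work lies in the existence of the control, for which \cite{RG} invokes the parabolic Carleman estimate of Maniar, Meyries and Schnaubelt \cite{MMS}. Our purpose is to simplify the whole argument, including this step. The proof has three parts:
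\begin{enumerate}
\item A \emph{stationary Carleman estimate} (Lemma~\ref{lem:carleman}) for the bulk--surface Laplacian $A$, obtained from three divergence identities in $\Omega$. It gains a factor $s^{-3/2}$, where $s$ is the large parameter.

\item An \emph{observability inequality} (Proposition~\ref{prop:obs}). We average the solution in time against a bump function, call the result $V$, and apply the stationary estimate to $A^jV$ with $s=s_0+j$. The first $j$ steps gain $(j!)^{-3/2}$, while $j$ derivatives of the bump function cost $(j!)^{4/3}$, up to geometric factors. Since $4/3<3/2$, the estimates can be summed.

\item The \emph{reconstruction formula} (Theorem~\ref{thm:repr}) and its \emph{penalized version} (Theorem~\ref{thm:pen}), by Hilbert space duality.
\end{enumerate}
As in \cite{RG}, the domain is smooth, bounded and connected, the observation set is nonempty and open, and the final time and the surface capacity are arbitrary positive numbers. We take for granted only the basic theory of self-adjoint operators, standard elliptic regularity, and the existence of a smooth function whose critical points lie in the observation set. No Carleman, unique continuation or controllability theorem is quoted.

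The closest earlier work is \cite{MMS}, to which the observability inequality is due. Following Fursikov and Imanuvilov \cite{FI}, its authors conjugate both evolution equations by a weight that is singular at the two ends of the time interval, and then estimate the mixed products in the bulk and on the surface. We borrow two of their ideas: the weight is constant on $\Gamma$, and surface diffusion controls the tangential gradient. In our calculation there is no time variable and the surface equation is never conjugated. Chorfi, El Guermai, Maniar and Zouhair \cite{CEMZ} give another approach, by logarithmic convexity, which uses a frequency function, a commutator with boundary terms and a localization to star-shaped pieces. Elliptic Carleman estimates with Wentzell (Ventcel) conditions appear in the work of Buffe \cite{Buffe} and of Buffe and Takahashi \cite{BT}. The usual passage from elliptic estimates to parabolic control, due to Lebeau and Robbiano \cite{LR}, adds a variable, estimates sums of eigenfunctions and iterates over shrinking time intervals; see \cite{LL,Marbach}. Part~2 above replaces these three steps.

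The calculation in Part~1 is the classical one for the Laplacian \cite{FI,LL}, with the boundary terms retained. Part~2 also has precedents. Carleman estimates are iterated to treat a fixed power of the Laplacian in \cite{Protter}, series of derivatives of Gevrey functions underlie the flatness method \cite{MRR}, and heat solutions are integrated against kernels in time in the transmutation method \cite{EZ}. We are not aware of an earlier use of the summation in Part~2, which is our main contribution. Part~3 is standard and follows \cite{DR,Puel,RG}.

\section{Problem formulation and main results}

\subsection{The problem and its functional setting}

Throughout, $\Omega\subset\R^d$, $d\geq2$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal $n$. We fix a nonempty open set $\omega\subseteq\Omega$ and numbers $\beta,T_0>0$. All function spaces are real. The state $U=(u,p)$ solves
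\begin{equation}\label{eq:state}
\begin{cases}
\partial_tu-\Delta u=f&\text{in }\Omega\times(0,T_0),\\
\beta\,\partial_tp+\partial_nu-\Delta_\Gamma p=f_\Gamma&\text{on }\Gamma\times(0,T_0),\\
u|_\Gamma=p&\text{on }\Gamma\times(0,T_0),
\end{cases}
\end{equation}
with square integrable sources $f$ and $f_\Gamma$. We work in
\[
\cH:=L^2(\Omega)\times L^2(\Gamma),\qquad
\|(u,p)\|_\cH^2:=\int_\Omega u^2\,dx+\beta\int_\Gamma p^2\,dS .
\]
The two components of an element of $\cH$ need not be related, so data of the form $(\phi,\phi|_\Gamma)$ are a special case. The trace condition belongs to the dense subspace
$\cV:=\{(u,p)\in H^1(\Omega)\times H^1(\Gamma):u|_\Gamma=p\}$.
The Dirichlet energy is a closed form on $\cV$. It defines a self-adjoint operator $A\geq0$ on $\cH$ by
\begin{equation}\label{eq:form}
\bigl(AU,(v,v_\Gamma)\bigr)_\cH=\int_\Omega\nabla u\cdot\nabla v\,dx+\int_\Gamma\nabla_\Gamma p\cdot\nabla_\Gamma v_\Gamma\,dS,
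\qquad (v,v_\Gamma)\in\cV .
\end{equation}

We need three facts about $A$. If $U=(u,p)\in D(A)$ and $AU=(a,a_\Gamma)$, then
\begin{equation}\label{eq:facts}
a=-\Delta u,\qquad \|\nabla_\Gamma p\|_{L^2(\Gamma)}^2\leq(AU,U)_\cH,\qquad u\in H^2(\Omega).
\end{equation}
The first two follow by testing \eqref{eq:form} with $C_c^\infty(\Omega)\times\{0\}$ and with $U$. For the third, note that $u\in H^1(\Omega)$ and $\Delta u\in L^2(\Omega)$, so $\partial_nu\in H^{-1/2}(\Gamma)$. Then \eqref{eq:form} gives $-\Delta_\Gamma p=\beta a_\Gamma-\partial_nu\in H^{-1/2}(\Gamma)$. Elliptic regularity on $\Gamma$ yields $p\in H^{3/2}(\Gamma)$, and regularity for the Dirichlet problem yields $u\in H^2(\Omega)$.

In particular $AU=(-\Delta u,\beta^{-1}(\partial_nu-\Delta_\Gamma p))$, and \eqref{eq:state} reads $U'+AU=F$ with $F:=(f,\beta^{-1}f_\Gamma)$. Its solution in $C([0,T_0];\cH)$ with initial value $U_0\in\cH$ is
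\begin{equation}\label{eq:U}
U(t)=e^{-tA}U_0+\int_0^te^{-(t-r)A}F(r)\,dr .
\end{equation}

\paragraph{The data assimilation problem.}
We know the sources and the measurement
\[
h:=u|_{\omega\times(0,T_0)}\in\cG:=L^2(\omega\times(0,T_0)),
\]
but not $U_0$, and we seek $U(T_0)$. To a control $g\in\cG$ and a terminal value $\Phi_0\in\cH$ we associate the solution $\Xi=(\xi,\pi)$ of
\begin{equation}\label{eq:adjoint}
\begin{cases}
-\partial_t\xi-\Delta\xi=-g\mathbf 1_\omega&\text{in }\Omega\times(0,T_0),\\
-\beta\,\partial_t\pi+\partial_n\xi-\Delta_\Gamma\pi=0&\text{on }\Gamma\times(0,T_0),\\
\xi|_\Gamma=\pi&\text{on }\Gamma\times(0,T_0),\\
\Xi(T_0)=\Phi_0 .
\end{cases}
\end{equation}
With $G:=(g\mathbf 1_\omega,0)$, this means
\begin{equation}\label{eq:Xi}
\Xi(r)=e^{-(T_0-r)A}\Phi_0-\int_r^{T_0}e^{-(t-r)A}G(t)\,dt .
\end{equation}

\subsection{A stationary Carleman estimate, observability and null controllability}

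By \cite[Lemma~1.1]{FI}, in the smooth version of \cite[Section~2.5]{Coron}, there is $\psi\in C^\infty(\overline\Omega)$ such that
\[
\psi>0\ \text{ in }\Omega,\qquad\psi=0\ \text{ on }\Gamma,\qquad\nabla\psi\neq0\ \text{ on }\overline\Omega\setminus\omega .
\]
This is a fact of differential topology: one takes a Morse function, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$, and moves its finitely many critical points into $\omega$ by a diffeomorphism that is the identity near $\Gamma$.

Let $K\geq1$ bound the operator norm of the Hessian $D^2\psi$ on $\overline\Omega$. Fix $\lambda\geq1$ so large that $2\lambda|\nabla\psi|^2>5K$ on the compact set $\overline\Omega\setminus\omega$, and put
\[
\varphi:=e^{\lambda\psi}-1,\qquad q:=3K\lambda e^{\lambda\psi},\qquad
\rho:=2D^2\varphi(\nabla\varphi,\nabla\varphi)-q|\nabla\varphi|^2 .
\]
Since $D^2\varphi=\lambda e^{\lambda\psi}(D^2\psi+\lambda\nabla\psi\otimes\nabla\psi)$ and $\nabla\varphi=\lambda e^{\lambda\psi}\nabla\psi$, we have
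\begin{equation}\label{eq:weight}
2D^2\varphi+qI\geq I\ \text{ on }\overline\Omega,\qquad
\rho\geq\lambda e^{\lambda\psi}|\nabla\varphi|^2\bigl(2\lambda|\nabla\psi|^2-5K\bigr)>0\ \text{ on }\overline\Omega\setminus\omega .
\end{equation}
On $\Gamma$ we have $\varphi=0$ and $\nabla\varphi=-bn$, where $b:=|\nabla\varphi|>0$. For $s\geq0$ and $U=(u,p)\in\cH$, set
\[
\|U\|_s:=\|(e^{s\varphi}u,p)\|_\cH .
\]
These norms are nondecreasing in $s$, because $\varphi\geq0$. With $M:=\max\varphi$ they satisfy
\begin{equation}\label{eq:norms}
\|U\|_\cH\leq\|U\|_s\leq e^{sM}\|U\|_\cH .
\end{equation}

\begin{lemma}[Stationary Carleman estimate]\label{lem:carleman}
There are $C_0,s_0\geq1$, depending only on $\Omega,\omega,\beta$, such that
\begin{equation}\label{eq:carleman}
\|U\|_s\leq C_0\,s^{-3/2}\|AU\|_s+C_0\|e^{s\varphi}u\|_{L^2(\omega)}
\end{equation}
for all $U=(u,p)\in D(A)$ and $s\geq s_0$.
\end{lemma}

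\begin{proof}
Let $s\geq1$. The positive constants $c,C$ below depend only on $\Omega,\omega,\beta$. The function $w:=e^{s\varphi}u$ lies in $H^2(\Omega)$ and has trace $p$. Put $m:=\Delta\varphi+q$ and
\[
P:=\Delta w+s^2|\nabla\varphi|^2w,\qquad Q:=2\nabla\varphi\cdot\nabla w+mw .
\]
We estimate $-\int_\Omega PQ$ from both sides. Expanding $\Delta(e^{-s\varphi}w)$ gives $P-sQ=e^{s\varphi}\Delta u-sqw$. As $-4sPQ\leq(P-sQ)^2$, we obtain
\begin{equation}\label{eq:upper}
-\int_\Omega PQ\,dx\leq s^{-1}\|AU\|_s^2+Cs\|U\|_s^2 .
\end{equation}

For the lower bound we use the identities
\begin{align*}
-2(\nabla\varphi\cdot\nabla w)\Delta w
&=\dv\bigl(|\nabla w|^2\nabla\varphi-2(\nabla\varphi\cdot\nabla w)\nabla w\bigr)
+2D^2\varphi(\nabla w,\nabla w)-\Delta\varphi\,|\nabla w|^2,\\
-mw\,\Delta w&=-\dv(mw\nabla w)+m|\nabla w|^2+w\nabla m\cdot\nabla w,\\
-|\nabla\varphi|^2w\,Q&=-\dv\bigl(w^2|\nabla\varphi|^2\nabla\varphi\bigr)+\rho w^2 .
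\end{align*}
Add the first two to $s^2$ times the third and integrate. Since $\nabla\varphi=-bn$ on $\Gamma$,
\begin{equation}\label{eq:rellich}
\begin{aligned}
-\int_\Omega PQ\,dx
={}&\int_\Omega\Bigl[(2D^2\varphi+qI)(\nabla w,\nabla w)+w\nabla m\cdot\nabla w+s^2\rho w^2\Bigr]dx\\
&+\int_\Gamma\Bigl[b(\partial_nw)^2-mw\,\partial_nw+s^2b^3w^2-b|\nabla_\Gamma w|^2\Bigr]dS .
\end{aligned}
\end{equation}
This holds for smooth $w$, and hence for $w\in H^2(\Omega)$ by density. By \eqref{eq:weight} and completion of the square, the first two terms of the bulk integrand add up to at least $-|\nabla m|^2w^2/4$. Likewise, the first two boundary terms add up to at least $-m^2w^2/(4b)$. Moreover $\rho\geq c-C\mathbf 1_\omega$ on $\overline\Omega$ and $b\geq c$ on $\Gamma$. Therefore
\begin{equation}\label{eq:lower}
-\int_\Omega PQ\,dx\geq(cs^2-C)\|U\|_s^2-Cs^2\|w\|_{L^2(\omega)}^2-C\|\nabla_\Gamma p\|_{L^2(\Gamma)}^2 .
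\end{equation}

The last term is controlled by the energy. Indeed, \eqref{eq:facts} and \eqref{eq:norms} give
\begin{equation}\label{eq:energy}
\|\nabla_\Gamma p\|_{L^2(\Gamma)}^2\leq\|AU\|_\cH\|U\|_\cH\leq s^{-1}\|AU\|_s^2+s\|U\|_s^2 .
\end{equation}
From \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:energy} we conclude that
\[
(cs^2-Cs)\|U\|_s^2\leq Cs^{-1}\|AU\|_s^2+Cs^2\|w\|_{L^2(\omega)}^2,
\]
which implies \eqref{eq:carleman} for large $s$.
\end{proof}

The time variable is handled by a classical bump function of Gevrey type. Let
\[
\chi(t):=\kappa\exp\bigl(-t^{-3}-(T_0-t)^{-3}\bigr),\qquad0<t<T_0,
\]
where $\kappa>0$ is chosen so that $\int_0^{T_0}\chi\,dt=1$.

\begin{lemma}[Bump function]\label{lem:bump}
For every $j\geq0$, the derivative $\chi^{(j)}$ tends to zero at $0$ and at $T_0$, and
$\|\chi^{(j)}\|_\infty\leq\kappa\,4^j(j!)^{4/3}$.
\end{lemma}

\begin{proof}
By symmetry we may assume $t\leq T_0/2$. On the complex disc $|z-t|\leq t/4$, the arguments of $z$ and $T_0-z$ are at most $\arcsin(1/4)<15^\circ$ in absolute value. Hence $\operatorname{Re}(T_0-z)^{-3}\geq0$ and $\operatorname{Re}z^{-3}\geq2^{-1/2}(5t/4)^{-3}\geq t^{-3}/3$. With $x:=t^{-3}$, Cauchy's estimate gives
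\[
|\chi^{(j)}(t)|\leq\kappa\,j!\,(4/t)^je^{-x/3}=\kappa\,4^jj!\,(x^je^{-x})^{1/3}.
\]
Both claims follow, since $x^je^{-x}$ is at most $j!$ and tends to zero as $x\to\infty$.
\end{proof}

\begin{proposition}[Observability]\label{prop:obs}
There is $\Cobs=\Cobs(\Omega,\omega,\beta,T_0)$ such that, for every $\zeta\in\cH$, the free solution $Y(t)=(y(t),y_\Gamma(t)):=e^{-tA}\zeta$ satisfies
\begin{equation}\label{eq:obs}
\|Y(T_0)\|_\cH^2\leq\Cobs\int_0^{T_0}\!\!\int_\omega y^2\,dx\,dt .
\end{equation}
Equivalently, by time reversal, $\|\Xi(0)\|_\cH^2\leq\Cobs\|\xi\|_\cG^2$ for every solution of \eqref{eq:adjoint} with $g=0$.
\end{proposition}

\begin{proof}
For $j\geq0$ define
\[
V_j=(v_j,v_{j,\Gamma}):=\int_0^{T_0}\chi^{(j)}(t)\,Y(t)\,dt=k_j(A)\zeta,
\qquad k_j(\mu):=\int_0^{T_0}\chi^{(j)}(t)\,e^{-t\mu}\,dt .
\]
Each $k_j$ is bounded on $[0,\infty)$, and integration by parts gives $k_{j+1}(\mu)=\mu k_j(\mu)$. Also $k_0(\mu)\geq e^{-T_0\mu}$, because $\chi$ is a probability density on $(0,T_0)$. By the spectral theorem,
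\begin{equation}\label{eq:chain}
V_j\in D(A),\qquad AV_j=V_{j+1},\qquad\|Y(T_0)\|_\cH\leq\|V_0\|_\cH .
\end{equation}
The integral defining $V_j$ also gives
\begin{equation}\label{eq:Vbounds}
\|V_j\|_\cH\leq T_0\|\chi^{(j)}\|_\infty\|\zeta\|_\cH,\qquad
\|v_j\|_{L^2(\omega)}\leq T_0^{1/2}\|\chi^{(j)}\|_\infty\|y\|_\cG .
\end{equation}

Now set
\[
E_j:=\frac{C_0^j}{(j!)^{3/2}}\,\|V_j\|_{s_0+j},\qquad
\varepsilon_j:=\frac{C_0^j}{(j!)^{3/2}}\,e^{(s_0+j)M}\|\chi^{(j)}\|_\infty .
\]
By Lemma~\ref{lem:bump},
\begin{equation}\label{eq:sum}
\sum_{j\geq0}\varepsilon_j\leq\kappa\,e^{s_0M}\sum_{j\geq0}\frac{(4C_0e^M)^j}{(j!)^{1/6}}<\infty .
\end{equation}
Apply Lemma~\ref{lem:carleman} to $V_j$ with $s=s_0+j\geq j+1$. Since $AV_j=V_{j+1}$ and the norms are nondecreasing in $s$,
\[
\|V_j\|_{s_0+j}\leq\frac{C_0}{(j+1)^{3/2}}\|V_{j+1}\|_{s_0+j+1}+C_0e^{(s_0+j)M}\|v_j\|_{L^2(\omega)} .
\]
Multiplying by $C_0^j(j!)^{-3/2}$ and using \eqref{eq:Vbounds}, we find
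\[
E_j-E_{j+1}\leq C_0T_0^{1/2}\varepsilon_j\|y\|_\cG .
\]
Furthermore $E_j\leq T_0\varepsilon_j\|\zeta\|_\cH\to0$, by \eqref{eq:norms}, \eqref{eq:Vbounds} and \eqref{eq:sum}. Summation over $j$ yields
\[
\|Y(T_0)\|_\cH\leq\|V_0\|_\cH\leq E_0\leq C_0T_0^{1/2}\Bigl(\sum_{j\geq0}\varepsilon_j\Bigr)\|y\|_\cG .\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:cost}
Integrating $\chi$ over the middle third of $(0,T_0)$ shows that $\kappa\leq3T_0^{-1}e^{54/T_0^3}$. The proof therefore gives $\Cobs\leq C(\Omega,\omega,\beta)\,T_0^{-1}e^{108/T_0^3}$ for all $T_0>0$.
\end{remark}

To pass to controls, let $S:=e^{-T_0A}$ and let $O:\cH\to\cG$ be the bounded operator $O\zeta:=y|_{\omega\times(0,T_0)}$, with $y$ as in Proposition~\ref{prop:obs}. Its adjoint is $O^*g=\int_0^{T_0}e^{-tA}G(t)\,dt$, so \eqref{eq:Xi} gives
\begin{equation}\label{eq:Xi0}
\Xi(0)=S\Phi_0-O^*g .
\end{equation}

\begin{proposition}[Null controllability]\label{prop:null}
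For each $\Phi_0\in\cH$ there are controls $g\in\cG$ for which the solution of \eqref{eq:adjoint} vanishes at $t=0$. Exactly one of them, denoted $g^*(\Phi_0)$, has least norm. It is orthogonal to $\ker O^*$, depends linearly on $\Phi_0$, and satisfies
\[
\|g^*(\Phi_0)\|_\cG\leq\Cobs^{1/2}\|\Phi_0\|_\cH .
\]
\end{proposition}

\begin{proof}
Inequality \eqref{eq:obs} says that $\|S\zeta\|_\cH\leq\Cobs^{1/2}\|O\zeta\|_\cG$. Thus $O\zeta\mapsto(S\zeta,\Phi_0)_\cH$ is a well-defined linear form on $\ran O$, of norm at most $\Cobs^{1/2}\|\Phi_0\|_\cH$. Let $g^*$ be its Riesz representative in $\overline{\ran O}=(\ker O^*)^\perp$. It is linear in $\Phi_0$ and obeys the stated bound. Since $S$ is self-adjoint, $O^*g^*=S\Phi_0$, so $g^*$ is a null control by \eqref{eq:Xi0}. Any other null control differs from $g^*$ by a nonzero element of $\ker O^*$, and so has larger norm.
\end{proof}

\subsection{Reconstruction formula}

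We can now prove \cite[Theorem~2.5]{RG}, including the existence of the control that appears in it.

\begin{theorem}[Reconstruction formula]\label{thm:repr}
For every $\Phi_0\in\cH$, problem \eqref{eq:adjoint} has a null control $g^*(\Phi_0)$ of least norm. Let $\Xi^*=(\xi^*,\pi^*)$ be the corresponding solution. Every solution $U$ of \eqref{eq:state}, whatever its initial value $U_0\in\cH$, satisfies
\begin{equation}\label{eq:repr}
(U(T_0),\Phi_0)_\cH
=\int_0^{T_0}\!\!\int_\omega h\,g^*(\Phi_0)\,dx\,dt
+\int_0^{T_0}\!\!\int_\Omega f\,\xi^*\,dx\,dt
+\int_0^{T_0}\!\!\int_\Gamma f_\Gamma\,\pi^*\,dS\,dt .
\end{equation}
\end{theorem}

\begin{proof}
The control is given by Proposition~\ref{prop:null}. For any $g\in\cG$ we have $(h,g)_\cG=\int_0^{T_0}(U(t),G(t))_\cH\,dt$. Insert \eqref{eq:U} here and in $(U(T_0),\Phi_0)_\cH$, move the self-adjoint semigroup to the second factor, and exchange the time integrals. Comparison with \eqref{eq:Xi} gives
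\begin{equation}\label{eq:duality}
(U(T_0),\Phi_0)_\cH-(h,g)_\cG=(U_0,\Xi(0))_\cH+\int_0^{T_0}(F(r),\Xi(r))_\cH\,dr .
\end{equation}
For $g=g^*(\Phi_0)$ the term containing $U_0$ vanishes. Since $(F,\Xi)_\cH=\int_\Omega f\xi\,dx+\int_\Gamma f_\Gamma\pi\,dS$, this is \eqref{eq:repr}.
\end{proof}

\begin{remark}[Stability]
By \eqref{eq:Xi} and Proposition~\ref{prop:null}, $\|\Xi^*(t)\|_\cH\leq(1+\sqrt{T_0\Cobs})\|\Phi_0\|_\cH$. Taking the supremum over unit vectors $\Phi_0$ in \eqref{eq:repr}, we obtain
\[
\|U(T_0)\|_\cH\leq\sqrt{\Cobs}\,\|h\|_\cG+\bigl(1+\sqrt{T_0\Cobs}\bigr)\int_0^{T_0}\|F(t)\|_\cH\,dt .
\]
\end{remark}

\subsection{Tikhonov-penalized reconstruction}

The same identities give the companion result \cite[Theorem~2.12]{RG}. For $\alpha>0$ and $\Phi_0\in\cH$, consider
\[
J_\alpha(g):=\frac12\|g\|_\cG^2+\frac1{2\alpha}\|\Xi(0)\|_\cH^2,\qquad g\in\cG,
\]
where $\Xi$ solves \eqref{eq:adjoint}. We write $\mathcal C:=O^*O$ for the Gramian. The operator called $L$ in \cite{RG} is $-O^*$.

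\begin{theorem}[Penalized reconstruction]\label{thm:pen}
The following hold for all $\alpha>0$ and $\Phi_0\in\cH$.
\begin{enumerate}
\item[\textup{(i)}] $J_\alpha$ has exactly one minimizer $g_\alpha$. If $\Xi_\alpha$ denotes its adjoint state, then $g_\alpha$ is characterized by the relations $g_\alpha=O\lambda_\alpha$ and $\alpha\lambda_\alpha=\Xi_\alpha(0)$.

\item[\textup{(ii)}] The operator $\alpha\,\mathrm{Id}+\mathcal C$ is self-adjoint and bounded below by $\alpha$, and $\lambda_\alpha$ is the only solution of $(\alpha\,\mathrm{Id}+\mathcal C)\lambda_\alpha=S\Phi_0$.

\item[\textup{(iii)}] $\|\Xi_\alpha(0)\|_\cH\leq\alpha^{1/2}\|g^*(\Phi_0)\|_\cG$, and $g_\alpha\to g^*(\Phi_0)$ in $\cG$ as $\alpha\to0^+$.

\item[\textup{(iv)}] Let $U$ solve \eqref{eq:state}, and let $R_\alpha\in\cH$ represent the bounded linear form
$\Phi_0\mapsto(h,g_\alpha)_\cG+\int_0^{T_0}(F,\Xi_\alpha)_\cH\,dt$. Then
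\[
\|U(T_0)-R_\alpha\|_\cH\leq\sqrt{\alpha\,\Cobs}\,\|U_0\|_\cH .
\]
In particular $R_\alpha\to U(T_0)$ in $\cH$ as $\alpha\to0^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} By \eqref{eq:Xi0}, $J_\alpha$ is a continuous, coercive and strictly convex quadratic functional with gradient $g-\alpha^{-1}O\,\Xi(0)$. Its minimizer is the unique zero of this gradient.

\emph{(ii)} Substituting (i) into \eqref{eq:Xi0} gives $\alpha\lambda_\alpha=S\Phi_0-\mathcal C\lambda_\alpha$. The other assertions hold because $\mathcal C=\mathcal C^*\geq0$.

\emph{(iii)} The bound follows from $J_\alpha(g_\alpha)\leq J_\alpha(g^*)=\frac12\|g^*\|_\cG^2$. Since $\Xi_\alpha(0)=O^*(g^*-g_\alpha)$, part (i) gives $\alpha g_\alpha=OO^*(g^*-g_\alpha)$, that is,
\[
g^*-g_\alpha=\alpha(\alpha\,\mathrm{Id}+OO^*)^{-1}g^* .
\]
By the spectral theorem the right-hand side converges to the orthogonal projection of $g^*$ onto $\ker OO^*=\ker O^*$. This projection is zero by Proposition~\ref{prop:null}.

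\emph{(iv)} By (i), (ii) and \eqref{eq:Xi}, both $g_\alpha$ and $\Xi_\alpha$ are bounded linear functions of $\Phi_0$, so $R_\alpha$ is well defined. Identity \eqref{eq:duality} with $g=g_\alpha$ reads
$(U(T_0)-R_\alpha,\Phi_0)_\cH=(U_0,\Xi_\alpha(0))_\cH$.
Now apply (iii) and Proposition~\ref{prop:null}, and take the supremum over unit vectors $\Phi_0$.
\end{proof}

\begin{remark}
The rate in \textup{(iv)} is not new. It appears, with an additional factor $1/2$, in \cite[Proposition~2.14]{RG}.
\end{remark}

\section{Conclusions and outlook}

We have derived the exact and penalized reconstruction theorems of \cite{RG}, on smooth bounded connected domains, from the integration by parts \eqref{eq:rellich} and the convergent series \eqref{eq:sum}. Apart from the regularity of $D(A)$, the Carleman estimate uses the surface equation only in the energy bound \eqref{eq:energy}.

Parabolic Carleman estimates give further information, which the reconstruction theorems do not require and which our argument does not recover:
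\begin{itemize}
\item \emph{Small times.} Remark~\ref{rmk:cost} gives a constant of order $e^{C/T_0^3}$, whereas the estimates of \cite{FI,CEMZ} have the order $e^{C/T_0}$ usual for heat equations.

\item \emph{Time-dependent coefficients.} The relation $AV_j=V_{j+1}$ in \eqref{eq:chain} requires an autonomous equation. Time-dependent potentials, and the semilinear problems that lead to them, are treated in \cite{MMS} and lie outside the present proof.
\end{itemize}

\end{document}
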